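# Shaded vector maximisation: continuous efficient selections for countably many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector maximisation problems with a compact feasible set and finitely or countably many continuous criteria. The criteria are assumed to be *shaded*, a stability condition on strictly feasible systems of inequalities which holds for strictly quasiconcave criteria on a convex set. We prove that a single continuous rule picks an efficient outcome in all such problems at once. In a continuous family of such problems over a metrisable parameter space, every continuous choice of efficient outcomes on a closed set extends to the whole space. In particular each efficient frontier, closed or not, is an absolute retract. A problem is shaded if and only if all its two-criteria subproblems with strictly feasible constraints have connected frontiers. The results apply to continuous S-strictly quasiconcave maps from a compact convex set into a topological vector lattice whose cone has an interior point. Finally, the efficient solution set is shown to be connected for every family, countable or not, of continuous strictly quasiconcave criteria on a compact convex set.

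## 1. Introduction

A basic question in vector optimisation is whether one can move continuously among efficient outcomes, both within one problem and as the data of the problem vary. The main obstacle is that the efficient set need not be closed, so a limit of efficient outcomes may be dominated.

For continuous strictly quasiconcave criteria on a compact convex set, connectedness of the efficient set was proved for two criteria by Schaible [18], for three by Daniilidis, Hadjisavvas and Schaible [5], and for any finite number by Benoist [1]. Contractibility of the efficient frontier of a closed convex set in $R^n$ is due to Peleg [15] (see also Luc [11]). It was extended to simply shaded sets by Benoist and Popovici [3] for $n=3$, and by Benoist [2] for every finite $n$. Popovici [17] treated set-valued objectives.

Less is known when the objective space has infinite dimension. Luc [12] and Zheng [19] obtained contractibility for convex problems under further assumptions, and Ginchev [9] studied arcwise connectedness. For quasiconcave problems, Fu and Zhou [7] proved connectedness under the assumption that the efficient solution set is closed. Benson and Sun [4] derived closedness from lower semicontinuity of the level-set map. Dong, Gong, Wang and Coladas [6] called the resulting property S-strict quasiconcavity, and used it to study closedness and connectedness in topological vector lattices. This route cannot reach efficient sets that are not closed.

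Continuous dependence on the problem is a further requirement, since contractibility of the values of a set-valued map does not by itself give continuous selections (see [16]). For convex problems with finitely many criteria, the bargaining solution of Nash [14] is a continuous efficient rule. On the class of all compact outcome sets no such rule exists (see [10]).

Our starting point is to require the lower semicontinuity in [4, 6] only at strictly feasible levels. This leads to a condition that we call shadedness. For finitely many criteria it is the condition of [2, 3] written in terms of inequalities. We prove the following for problems with compact feasible sets and continuous criteria.

1. For countably many criteria, there is one continuous efficient rule on the space of all shaded problems (Theorem 4.1). Their efficient frontiers satisfy a selection and extension theorem of Michael's type over every metrisable parameter space (Theorem 4.2).
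2. A problem with countably many criteria is shaded if and only if its two-criteria subproblems with strictly feasible constraints have connected frontiers. Its frontier is then an absolute retract (Theorem 5.1).
3. In a vector lattice whose cone has an interior point, the frontier is an absolute retract whenever the level-set map is lower semicontinuous on the interior of its domain. No convexity is needed. Under suitable quasiconcavity assumptions the same conclusion holds for cones that are not lattice cones (Theorem 5.2).
4. For strictly quasiconcave criteria on a convex set, the efficient solution set is connected whatever the cardinality of the family (Theorem 5.3).

The closest earlier result is that of [2], which gives contractibility for one problem with finitely many criteria. Our proofs do not use it and involve no induction on the number of criteria. A category argument finds a region where all the dominated points to be avoided can be improved in the same criterion, and shadedness lets a continuous map be pushed off that region. The final successive approximation follows the pattern of Michael [13].

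## 2. Definitions and lemmas

Let $A$ and $I$ be nonempty sets and let $f=(f_i)_{i\in I}:A\to R^I$. The space $R^I$ carries the product topology and the coordinatewise order, and $\operatorname{Max}Z$ is the set of maximal points of $Z\subset R^I$. For the problem

$$\text{(VOP)}\qquad \max\{f(x):x\in A\},$$

the *efficient frontier* is $\operatorname{Max}f(A)$, and the *efficient solution set* is its inverse image under $f$. If $A$ is compact and each $f_i$ is upper semicontinuous, Zorn's lemma shows that every point of $f(A)$ lies below a point of the frontier. The word "countable" includes "finite".

**Definition 2.1.** A real function $h$ on a convex set is *strictly quasiconcave* if $h(w)>\min\{h(x_1),h(x_2)\}$ whenever $h(x_1)\ne h(x_2)$ and $w$ lies in the open segment $(x_1,x_2)$.

This is the terminology of [1, 6]; the name "semistrictly quasiconcave" is also common. A continuous strictly quasiconcave function is quasiconcave. Indeed, suppose that $h(x_1)=h(x_2)>h(w)$ with $w\in(x_1,x_2)$. Choose $w'\in(w,x_2)$ with $h(w)<h(w')<h(x_2)$. Then $w\in(x_1,w')$ gives $h(w)>h(w')$, a contradiction.

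**Definition 2.2.** The family $f$ is *shaded* on $A$ if the following holds for every finite $K\subset I$, every $j\in I\setminus K$ and all real numbers $c_i$. If each of the systems

$$f_i(x)\geqslant c_i\quad(i\in K),\qquad f_j(x)>c_j, \tag{1}$$

$$f_i(x)>c_i\quad(i\in K) \tag{2}$$

has a solution in $A$, then so has the system

$$f_i(x)>c_i\quad(i\in K\cup\{j\}). \tag{3}$$

A subset of $R^I$ is *shaded* if the coordinate functions are shaded on it.

Thus, when constraints are strictly feasible, making them strict does not change the supremum of another criterion. Every subfamily of a shaded family is shaded.

**Definition 2.3.** Let $L\subset I$ be nonempty and let $N\subset I\setminus L$ be finite. Suppose that the system $f_i(x)>c_i$ $(i\in N)$ has a solution. Maximising $(f_i)_{i\in L}$ on $\{x\in A:f_i(x)\geqslant c_i,\ i\in N\}$ is called a *regular subproblem* of (VOP).

The choice $L=I$, $N=\emptyset$ gives (VOP) itself.

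**Lemma 2.1.** *Every regular subproblem of a shaded problem is shaded.*

**Proof.** Let $K\cup\{j\}\subset L$, and let $z$ and $p$ be feasible points of the subproblem that solve (1) and (2) respectively. Start from the solvable system $f_i>c_i$ $(i\in N)$. Add the indices of $K$ to it one at a time, each time applying Definition 2.2 with $p$ as the solution of the first system. This shows that $f_i>c_i$ $(i\in N\cup K)$ is solvable. One more application, with $z$, adds the index $j$. The resulting point is feasible for the subproblem and solves (3). ∎

In the next three lemmas and in Section 4, $I$ is countable, and we take $I\subset\{1,2,\dots\}$. Put $Q=[0,1]^I$. For $y,z\in Q$ and $t\geqslant0$ define

$$\delta(y,z)=\max_{i\in I}\frac{(y_i-z_i)^+}{i},\qquad T_ty=\big((y_i-it)^+\big)_{i\in I}.$$

The maximum is attained because the $i$th term lies in $[0,1/i]$. The function $\delta$ is continuous, increasing in $y$ and decreasing in $z$, and it satisfies the triangle inequality. We metrise $Q$ by $\max\{\delta(y,z),\delta(z,y)\}$. The map $(t,y)\mapsto T_ty$ is continuous, and

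$$\delta(y,z)\leqslant t\iff z\geqslant T_ty. \tag{4}$$

A *free disposal set* is a nonempty compact set $G\subset Q$ such that $y\in Q$ and $y\leqslant z\in G$ imply $y\in G$. These sets form a compact space $\mathcal D$ under the Hausdorff metric. Let $\mathcal S\subset\mathcal D$ consist of the shaded ones.

Fix an increasing homeomorphism $\sigma:R\to(0,1)$, and let it act coordinatewise on $R^I$.

**Lemma 2.2.** *Let $A$ be compact and each $f_i$ upper semicontinuous. Then*

$$G(f)=\{y\in Q:y\leqslant\sigma(f(x))\text{ for some }x\in A\}$$

*belongs to $\mathcal D$, and $\operatorname{Max}G(f)=\sigma(\operatorname{Max}f(A))$. If $f$ is shaded, then $G(f)\in\mathcal S$.*

**Proof.** The set $\{(x,y):y\leqslant\sigma(f(x))\}$ is closed in $A\times Q$, so its projection $G(f)$ is compact. The assertion about maximal points is clear.

Each of the systems (1)–(3) for the coordinate functions is solvable in $G(f)$ exactly when it is solvable in $\sigma(f(A))$. Suppose that (1) and (2) are solvable there. Then all $c_i<1$. Inequalities with $c_i\leqslant0$ hold strictly on all of $\sigma(f(A))$. So (3) follows from (2) if $c_j\leqslant0$. Otherwise delete those inequalities, apply $\sigma^{-1}$ to the others, and use the shadedness of $f$. ∎

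**Lemma 2.3.** *The space $\mathcal S$ is a $G_\delta$ subset of $\mathcal D$. Hence it is separable and completely metrisable.*

**Proof.** Fix $K$, $j$ and a positive integer $n$. Consider the quadruples $(G,c,z,p)$ with $G\in\mathcal D$, $c\in[-n,n]^{K\cup\{j\}}$ and $z,p\in G$ such that

$$z_i\geqslant c_i,\quad p_i\geqslant c_i+\tfrac1n\quad(i\in K),\qquad z_j\geqslant c_j+\tfrac1n,\qquad \max_{w\in G}\ \min_{i\in K\cup\{j\}}(w_i-c_i)\leqslant0.$$

They form a compact set. The union of the projections to $\mathcal D$ of these countably many compact sets is $\mathcal D\setminus\mathcal S$. ∎

For $G\in\mathcal D$ and $y\in Q$ put

$$d_G(y)=\min_{z\in G}\delta(y,z),\qquad \pi_G(y)=T_{d_G(y)}\,y.$$

Both are continuous in $(G,y)$, and $d_G$ is increasing. By (4), $\pi_G(y)\in G$. Moreover $d_G(y)=0$ if and only if $y\in G$, and then $\pi_G(y)=y$.

The next lemma is the way in which shadedness enters the selection theorem. If one coordinate is raised too far and the point is then projected back, that coordinate can no longer be raised for free.

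**Lemma 2.4.** *Let $G\in\mathcal S$ and $y\in G$. Let $u\in Q\setminus G$ differ from $y$ only in the $j$th coordinate. Then no $z\in G$ satisfies both $z\geqslant\pi_G(u)$ and $z_j>\pi_G(u)_j$.*

**Proof.** Put $t=d_G(u)>0$ and $c_i=u_i-it$. The set $K=\{i\ne j:c_i\geqslant0\}$ is finite. A point $z$ as in the statement would solve (1). The point $y$ solves (2), since $y_i=u_i>c_i$ for $i\ne j$. So some $w\in G$ would solve (3).

For the remaining indices we have $w_i\geqslant0>c_i$. Thus $w_i>u_i-it$ for every $i$, whence $\delta(u,w)<t$. This contradicts the definition of $t$. ∎

We also consider objectives with values in a Hausdorff topological vector space $Y\ne\{0\}$, ordered by a closed convex pointed cone $C$. As in [6], $E(Z,C)$ is the set of maximal points of $Z\subset Y$. For $f:A\to Y$ we put

$$E(A,f,C)=f^{-1}\big(E(f(A),C)\big),\qquad M(y)=\{x\in A:f(x)\geqslant y\}.$$

The domain of $M$ is $f(A)-C$. The map $M$ is *lower semicontinuous* at $y$ if every open set that meets $M(y)$ also meets $M(y')$ for all $y'$ in the domain sufficiently near $y$.

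**Definition 2.4.** Let $A$ be a convex subset of a topological vector space and let $f:A\to Y$.

(a) $f$ is *quasiconcave* if every $M(y)$ is convex.

(b) $f$ is *S-strictly quasiconcave* if it is quasiconcave and $M$ is lower semicontinuous on its domain (see [4, 6]).

(c) When $\operatorname{int}C\ne\emptyset$, $f$ is *explicitly quasiconcave* if $f(x_1)\in y+C$ and $f(x_2)\in y+\operatorname{int}C$ imply $f(w)\in y+\operatorname{int}C$ for all $w\in(x_1,x_2)$ (compare [17]).

For a fixed $e\in\operatorname{int}C$ and for $b\in Y$, let

$$g_b(y)=\sup\{t\in R:y\geqslant b+te\}.$$

This is the standard scalarising function (see [8] and [6, Section 2]). It is finite, continuous and increasing, and

$$g_b(y)\geqslant t\iff y\in b+te+C,\qquad g_b(y)>t\iff y\in b+te+\operatorname{int}C. \tag{5}$$

A family $\Phi$ of continuous real functions *represents the order* on $Z\subset Y$ if, for $y,y'\in Z$, we have $y\leqslant y'$ exactly when $\varphi(y)\leqslant\varphi(y')$ for all $\varphi\in\Phi$.

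**Lemma 2.5.** *Let $Z\subset Y$ be nonempty and compact.*

(i) *If $Z$ is metrisable and $\Phi$ represents its order, then so does a countable subfamily $\varphi=(\varphi_i)$. The map $\varphi$ sends $E(Z,C)$ homeomorphically onto $\operatorname{Max}\varphi(Z)$.*

(ii) *If $\operatorname{int}C\ne\emptyset$, then $Z$ is metrisable and $\{g_b:b\in Z\}$ represents its order.*

**Proof.** (i) The open sets $\{(y,y'):\varphi(y)>\varphi(y')\}$, $\varphi\in\Phi$, have union $\{(y,y')\in Z\times Z:y\not\leqslant y'\}$. Countably many of them suffice. The resulting map is an order embedding, and so is injective because $C$ is pointed. By compactness it is a homeomorphism onto its image.

(ii) The Minkowski functional of the order interval $[-e,e]$ is a continuous norm on $Y$. It induces the topology of the compact set $Z$. If $g_b(y)\leqslant g_b(y')$ for all $b\in Z$, then $g_y(y')\geqslant g_y(y)=0$, so $y'\geqslant y$. The converse holds because each $g_b$ is increasing. ∎

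## 3. Relation of shadedness to other conditions

We give three sufficient conditions for shadedness. The third will turn out to be necessary as well.

**Theorem 3.1.** *Let $A$ be convex. If each $f_i$ is strictly quasiconcave and continuous on segments, then $f$ is shaded.*

**Proof.** Let $z$ solve (1), let $p$ solve (2), and put $w=(1-s)z+sp$ with $0<s<1$. Let $i\in K\cup\{j\}$. If $f_i(z)>c_i$, then $f_i(w)>c_i$ for small $s$. Otherwise $i\in K$ and $f_i(z)=c_i<f_i(p)$, so $f_i(w)>c_i$ by strict quasiconcavity. Hence $w$ solves (3) for small $s$. ∎

**Theorem 3.2.** *Let $Y$ be a vector lattice with $\operatorname{int}C\ne\emptyset$, let $A$ be a topological space, and let $f:A\to Y$ be continuous. If $M$ is lower semicontinuous at every interior point of $f(A)-C$, then $(g_b\circ f)_{b\in Y}$ is shaded.*

**Proof.** Let $z$ solve (1) and let $p$ solve (2), where now $K\cup\{j\}\subset Y$. We may assume that $K\ne\emptyset$. Put $a=\sup\{b+c_be:b\in K\}$. By (5), $f(z)\geqslant a$, and $f(p)\geqslant a+\varepsilon e$ for some $\varepsilon>0$. Therefore $a$ is an interior point of $f(A)-C$.

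The open set $\{x:g_j(f(x))>c_j\}$ contains the point $z\in M(a)$. So it meets $M(a+te)$ for some $t>0$. Any point of this intersection solves (3). ∎

**Theorem 3.3.** *Let $A$ be compact and each $f_i$ upper semicontinuous. If every regular subproblem with two criteria has a connected frontier, then $f$ is shaded.*

**Proof.** Let $z$ solve (1) and let $p$ solve (2). We show that for any $k\in K$, the number $c_k$ can be strictly increased while both systems remain solvable. After this has been done for each $k$ in turn, a solution of the final system (1) solves the original system (3).

Consider the subproblem with criteria $(f_j,f_k)$ and constraints $f_i\geqslant c_i$ for $i\in K\setminus\{k\}$. The point $p$ shows that it is regular. Its frontier $F$ contains points $u\geqslant(f_j(z),f_k(z))$ and $u'\geqslant(f_j(p),f_k(p))$. Thus $u_j>c_j$, $u_k\geqslant c_k$ and $u'_k>c_k$.

Suppose that $u_k=c_k$. Then $u'_j<u_j$, since $u$ is maximal. As $F$ is connected, it contains a point $u''$ with $\max\{c_j,u'_j\}<u''_j<u_j$. Since $u''$ is maximal, $u''_k>u_k$.

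So, whether or not $u_k=c_k$, the subproblem has a feasible point $z'$ with $f_j(z')>c_j$ and $f_k(z')>c_k$. Replace $c_k$ by any number strictly between $c_k$ and $\min\{f_k(z'),f_k(p)\}$. ∎

The next two examples show that neither of strict and S-strict quasiconcavity implies the other.

**Example 3.1.** Let $h(u,v)=u+\sqrt{u^2+v}$ on $A=[-1,1]\times[0,1]$. The level set $\{h\geqslant r\}$ is $A$ if $r\leqslant0$, and is $\{(u,v)\in A:v\geqslant r^2-2ru\}$ if $r>0$. So $h$ is quasiconcave.

The function is strictly increasing in $v$, and it is strictly increasing in $u$ when $v=1$. Its only local maximiser is therefore the global one. It follows that the level-set map is lower semicontinuous on its domain, so $h$ is S-strictly quasiconcave. However, $h(-1,0)=h(0,0)=0<h(1,0)$, so $h$ is not strictly quasiconcave.

**Remark 3.1.** Example 3.1 gives a negative answer to the question of equivalence in [6, Remark 2.1]. It also shows that [6, Lemma 2.4 and Theorem 3.2] need an additional hypothesis, because their conclusions can fail on a segment in the boundary of $A$. The proof of connectedness in [6, Theorem 4.2] uses those two statements. Theorem 5.2 below confirms that conclusion without them.

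**Example 3.2.** Let $A=\{x\in[0,1]^{\mathbb N}:\sum x_i\leqslant1\}$ and $f(x)=x$. The criteria are linear, and the frontier $\{x\in A:\sum x_i=1\}$ is a proper dense subset of $A$. The unit vectors $e^n$ tend to $0$, while $M(e^n)=\{e^n\}$ and $M(0)=A$. So $f$ is not S-strictly quasiconcave. Note also that the efficient point $(2^{-i})_i$ is not even weakly efficient for any finite subfamily of the criteria.

## 4. Continuous selections

Let

$$\Omega=\{(G,y,t):G\in\mathcal S,\ y\in G,\ 0<t\leqslant1\}.$$

By Lemma 2.3, $\Omega$ is separable and completely metrisable. Fix a complete metric on it. For $\omega=(G,y,t)$ write $G_\omega$, $d_\omega$ and $\pi_\omega$ for $G$, $d_G$ and $\pi_G$. The set

$$\Gamma=\{(\omega,z):\omega\in\Omega,\ z\in G_\omega\}$$

is closed in $\Omega\times Q$. We use the following terms.

- A point $(\omega,z)\in\Gamma$ is *efficient* if $z\in\operatorname{Max}G_\omega$.
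- A set $U\subset\Gamma$ is *increasing* if $(\omega,z)\in U$ and $z\leqslant z'\in G_\omega$ imply $(\omega,z')\in U$. Complements in $\Gamma$ of increasing sets are *decreasing*.
- A *section* is a continuous map $v:\Omega\to Q$ with $v(\omega)\in G_\omega$ for all $\omega$. It *lies in $U$ over* $H\subset\Omega$ if $(\omega,v(\omega))\in U$ for all $\omega\in H$.

**Lemma 4.1.** *Let $B\subset\Gamma$ be nonempty, closed and decreasing, with no efficient point. Then there are an open increasing set $V\subset\Gamma$ meeting $B$, an index $j$ and a number $\beta\in(0,1]$ with the following property. For every $(\omega,z)\in B\cap V$ we have $z_j<\beta$, and replacing $z_j$ by $\beta$ gives a point of $G_\omega$.*

**Proof.** For $j\in I$ and rationals $0\leqslant\alpha<\beta\leqslant1$, consider the set of $(\omega,z)\in\Gamma$ such that $z_j\leqslant\alpha$ and replacing $z_j$ by $\beta$ gives a point of $G_\omega$. These countably many sets are closed and decreasing, and they cover $B$. List them as $F_1,F_2,\dots$. It suffices to find $n$ and an open increasing $V$ with $\emptyset\ne B\cap V\subset F_n$. Suppose that this is impossible.

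Put $V_0=\Gamma$. Given an open increasing set $V_{n-1}$ meeting $B$, choose $(\omega_n,z^n)\in(B\cap V_{n-1})\setminus F_n$. For sufficiently small $r\in(0,1/n)$, the closed set

$$X_n=\{(\omega,z)\in\Gamma:\operatorname{dist}(\omega,\omega_n)\leqslant r,\ \delta(z^n,z)\leqslant r\}$$

lies in the open set $V_{n-1}\setminus F_n$. Otherwise, letting $r\to0$ and using the compactness of $Q$, we would find a point $(\omega_n,z)\in\Gamma$ outside $V_{n-1}\setminus F_n$ with $z\geqslant z^n$. This cannot happen, because $V_{n-1}\setminus F_n$ is increasing. Define $V_n$ in the same way as $X_n$, but with strict inequalities. It is open and increasing, and it meets $B$.

The sets $X_n$ decrease, and $(\omega_m,z^m)\in B\cap X_n$ for $m\geqslant n$. So $(\omega_m)$ is a Cauchy sequence, and $(\omega_m,z^m)$ has a cluster point. This point lies in $B$ and in every $X_n$, hence in no $F_n$. This is a contradiction. ∎

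**Lemma 4.2.** *Let a section $v$ lie in an open increasing set $U$ over a closed set $H$. Then there is a continuous $\mu:\Omega\to(0,1]$ such that $(\omega,z)\in U$ whenever $\omega\in H$, $z\in G_\omega$ and $\delta(v(\omega),z)\leqslant\mu(\omega)$.*

**Proof.** The set $\Sigma=\{(\omega,s)\in H\times[0,1]:(\omega,T_sv(\omega))\notin U\}$ is closed in $\Omega\times[0,1]$ and misses $\Omega\times\{0\}$. Using the sum metric, put

$$\mu(\omega)=\tfrac12\min\{1,\operatorname{dist}((\omega,0),\Sigma)\},$$

where the distance to the empty set is infinite. Then $(\omega,\mu(\omega))\notin\Sigma$. The assertion follows from (4), since $U$ is increasing. ∎

We call such a function $\mu$ a *margin*. The next lemma is the main step.

**Lemma 4.3.** *Let $W\subset\Gamma$ be open and increasing, and let it contain all efficient points. For every section $v$ and every continuous $\eta:\Omega\to(0,\infty)$, there is a section $v'$ that lies in $W$ over $\Omega$ and satisfies $\delta(v,v')<\eta$ pointwise.*

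**Proof.** Call an open increasing set $U\supset W$ *reducible* if it has the following property.

> Let $H,D\subset\Omega$ be closed, let $\eta>0$ be continuous, and let a section $v$ lie in $U$ over $H$ and in $W$ over $H\cap D$. Then some section $v'$ lies in $W$ over $H$, equals $v$ on $D$, and satisfies $\delta(v,v')<\eta$.

The set $W$ is reducible. Let $U^*$ be the union of all reducible sets. We show that $U^*$ is reducible and equals $\Gamma$. The lemma is then the case $H=\Omega$, $D=\emptyset$.

*Step 1: $U^*$ is reducible.* As $\Gamma$ is separable and metrisable, $U^*=\bigcup_{n\geqslant1}U_n$ with each $U_n$ reducible. Let $H,D,\eta,v$ be given. The open sets $\{\omega:(\omega,v(\omega))\in U_n\}$ cover $H$. By paracompactness there are a locally finite family of open sets $O_n\subset\Omega$ and closed sets $H_n\subset O_n$ such that $H=\bigcup H_n$ and $v$ lies in $U_n$ over $H_n$.

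Let $\mu_n$ be a margin for $v$, $U_n$ and $H_n$. Let $\chi_n:\Omega\to[0,1]$ be continuous, equal to $0$ on $H_n$ and to $1$ off $O_n$. By local finiteness, the function

$$\mu=\min\Big\{\eta,\ \inf_n\max\{\mu_n,\chi_n\}\Big\}$$

is positive and continuous. It satisfies $\mu\leqslant\mu_n$ on $H_n$.

Put $v_0=v$. Obtain $v_n$ from $v_{n-1}$ by applying the reducibility of $U_n$, with tolerance $2^{-n}\mu$, to the closed sets

$$H_n\qquad\text{and}\qquad D_n=D\cup(\Omega\setminus O_n)\cup H_1\cup\dots\cup H_{n-1}.$$

The hypotheses hold by induction. First, $\delta(v,v_{n-1})<\mu$, so $v_{n-1}$ lies in $U_n$ over $H_n$. Second, $v_{n-1}$ equals $v$ on $D$ and equals $v_m$ on $H_m$ for $m<n$. So it lies in $W$ over $H_n\cap D_n$.

Since $v_n=v_{n-1}$ off $O_n$, the sequence $(v_n)$ is locally eventually constant. Its limit is a section with the required properties.

*Step 2: $U^*=\Gamma$.* Otherwise apply Lemma 4.1 to $B=\Gamma\setminus U^*$, obtaining $V$, $j$ and $\beta$. We show that $U^*\cup V$ is reducible. This is a contradiction, because $V$ meets $B$.

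Let $H,D,\eta$ be given, and let $v$ lie in $U^*\cup V$ over $H$ and in $W$ over $H\cap D$. The set

$$Z=\{\omega\in H:(\omega,v(\omega))\in B\}$$

is closed and misses $D$, and $v$ lies in $B\cap V$ over $Z$.

For $s\in[0,1]$, let $v^s(\omega)\in Q$ be $v(\omega)$ with its $j$th coordinate replaced by $\max\{v(\omega)_j,s\beta\}$. The continuous function $\tau(\omega)=d_\omega(v^1(\omega))$ vanishes on $Z$, by Lemma 4.1. Therefore

$$O=\big\{\omega\in\Omega\setminus D:\ \tau(\omega)<\eta(\omega)/2,\ \ (\omega,T_{\tau(\omega)}v(\omega))\in V\big\}$$

is an open set containing $Z$. Choose a continuous $\chi:\Omega\to[0,1]$ equal to $1$ on $Z$ and to $0$ off $O$. Put

$$u(\omega)=v^{\chi(\omega)}(\omega),\qquad w(\omega)=\pi_\omega(u(\omega)).$$

Then $w$ is a section, and $w=v$ off $O$. Since $v\leqslant u\leqslant v^1$, we have $w(\omega)\geqslant T_{\tau(\omega)}v(\omega)$. Hence $\delta(v,w)<\eta/2$ everywhere, and $w$ lies in $V$ over $O$.

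We claim that $w$ lies in $U^*$ over $H$. Suppose that $\omega\in H$ and $(\omega,w(\omega))\in B$. If $\omega\notin O$, then $w(\omega)=v(\omega)$ and so $\omega\in Z\subset O$, which is absurd. Thus $\omega\in O$ and $(\omega,w(\omega))\in B\cap V$. By Lemma 4.1,

$$w(\omega)_j<\beta, \tag{6}$$

and this coordinate can be raised to $\beta$ within $G_\omega$. Lemma 2.4 now forces $u(\omega)\in G_\omega$. Hence $w(\omega)=u(\omega)\geqslant v(\omega)$. As $B$ is decreasing, $\omega\in Z$. But then $\chi(\omega)=1$ and $w(\omega)_j\geqslant\beta$, contrary to (6). This proves the claim.

Finally, $w=v$ on $D$. Apply the reducibility of $U^*$ to $w$, $H$ and $D$, with tolerance $\eta/2$. The resulting section shows that $U^*\cup V$ is reducible. ∎

**Theorem 4.1.** *Let $I\subset\{1,2,\dots\}$. There is a map $\mathcal R:\Omega\to Q$, jointly continuous in $(G,y,t)$, such that for every shaded free disposal set $G$, every $y\in G$ and every $t\in(0,1]$,*

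$$\mathcal R(G,y,t)\in\operatorname{Max}G,\qquad \mathcal R(G,y,t)_i\geqslant y_i-it\quad(i\in I).$$

**Proof.** Define on $\Gamma$ the function

$$\gamma(\omega,z)=\max\{\delta(z',z):z'\in G_\omega,\ z'\geqslant z\}.$$

It is upper semicontinuous because $Q$ is compact and $\Gamma$ is closed. It is decreasing in $z$, and it vanishes exactly at the efficient points. So Lemma 4.3 applies to each $W_n=\{\gamma<1/n\}$.

Put $v_0(G,y,t)=y$ and $\mu_0(G,y,t)=t$. For $n\geqslant1$, use Lemma 4.3 to choose a section $v_n$ that lies in $W_n$ over $\Omega$ and satisfies $\delta(v_{n-1},v_n)<\mu_{n-1}/2$. Then use Lemma 4.2 to choose a margin $\mu_n\leqslant\mu_{n-1}/2$ for $v_n$, $W_n$ and $\Omega$. The triangle inequality gives

$$\delta(v_n,v_m)\leqslant\mu_n\qquad(m\geqslant n\geqslant0). \tag{7}$$

For $n\geqslant1$ let $s_n(\omega)=T_{\mu_n(\omega)}v_n(\omega)$. By the choice of $\mu_n$ we have $\gamma(\omega,s_n(\omega))<1/n$. By (4) and (7), $v_m\geqslant s_n$ for all $m\geqslant n$. Hence each of these points $v_m(\omega)$ is at distance less than $1/n$ from $s_n(\omega)$.

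It follows that $(v_m)$ converges uniformly to a section $\mathcal R$ with $\mathcal R\geqslant s_n$ for all $n$. Thus $\gamma(\omega,\mathcal R(\omega))<1/n$ for all $n$, and so $\mathcal R(\omega)\in\operatorname{Max}G_\omega$. Taking $n=0$ in (7) gives the stated inequalities. ∎

**Remark 4.1.** The value $t=0$ cannot be allowed. It would give a retraction of $G$ onto $\operatorname{Max}G$, and in Example 3.2 this set is not closed.

**Theorem 4.2.** *Let $\Lambda$ be a metrisable space and let $I$ be countable. Let $\lambda\mapsto A_\lambda$ be an upper and lower semicontinuous map on $\Lambda$ whose values are nonempty compact subsets of a topological space. Let*

$$f:\{(\lambda,x):x\in A_\lambda\}\to R^I$$

*be continuous, and suppose that $f(\lambda,\cdot)$ is shaded on $A_\lambda$ for every $\lambda$. Then $\lambda\mapsto\operatorname{Max}f(\lambda,A_\lambda)$ has a continuous selection. Moreover, every continuous selection on a closed set $\Lambda_0\subset\Lambda$ extends to a continuous selection on $\Lambda$.*

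**Proof.** Let $G_\lambda\in\mathcal S$ be the set that Lemma 2.2 attaches to the problem with parameter $\lambda$. The compact sets $\sigma(f(\lambda,A_\lambda))$ depend continuously on $\lambda$ in the Hausdorff metric. Passing from a compact subset of $Q$ to the set of all points below it does not increase Hausdorff distances. So $\lambda\mapsto G_\lambda$ is continuous. By Lemma 2.2 it is enough to extend a continuous selection $s_0$ of $\operatorname{Max}G_\lambda$ from $\Lambda_0$, which may be empty.

Extend $s_0$ coordinatewise to a continuous $u:\Lambda\to Q$ by Tietze's theorem. Put $y(\lambda)=\pi_{G_\lambda}(u(\lambda))$ and $t(\lambda)=\min\{1,\operatorname{dist}(\lambda,\Lambda_0)\}$. Define

$$s(\lambda)=\begin{cases}s_0(\lambda),&\lambda\in\Lambda_0,\\ \mathcal R(G_\lambda,y(\lambda),t(\lambda)),&\lambda\notin\Lambda_0.\end{cases}$$

Then $s(\lambda)\in\operatorname{Max}G_\lambda$ and $s(\lambda)\geqslant T_{t(\lambda)}y(\lambda)$ for every $\lambda$, and $s$ is continuous off $\Lambda_0$.

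Let $\lambda_n\to\lambda\in\Lambda_0$. Every cluster point $z$ of $(s(\lambda_n))$ lies in $G_\lambda$ and satisfies $z\geqslant y(\lambda)=s_0(\lambda)$. Since $s_0(\lambda)$ is maximal, $z=s_0(\lambda)$. As $Q$ is compact, $s$ is continuous at $\lambda$. ∎

By Theorem 3.1, the shadedness hypothesis holds whenever each $A_\lambda$ is a convex subset of a topological vector space and each $f_i(\lambda,\cdot)$ is strictly quasiconcave.

## 5. Retracts and connectedness

A nonempty metrisable space $F$ is an *absolute retract* if every continuous map into $F$ from a closed subset of a metrisable space extends continuously to the whole space. An absolute retract is arcwise connected, contractible and locally contractible.

**Theorem 5.1.** *Let $A$ be compact and let $(f_i)_{i\in I}$ be a countable family of upper semicontinuous real functions on $A$. The following are equivalent.*

(i) *The family is shaded.*

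(ii) *Every regular subproblem with two criteria has a connected efficient frontier.*

(iii) *The efficient frontier of every regular subproblem, including* (VOP) *itself, is an absolute retract.*

**Proof.** Assume (i). By Lemmas 2.1 and 2.2, the frontier of a regular subproblem is homeomorphic to $\operatorname{Max}G$ for a shaded free disposal set $G$. Apply Theorem 4.2 with $A_\lambda=G$ and $f(\lambda,x)=x$ for all $\lambda$. This shows that $\operatorname{Max}G$ is an absolute retract, so (iii) holds. Clearly (iii) implies (ii). Finally, (ii) implies (i) by Theorem 3.3. ∎

**Remark 5.1.** Consider classes of such problems that are closed under passage to regular subproblems. By Theorem 5.1, the shaded problems form the largest such class in which all frontiers are connected. So the extension property of Theorem 4.2 holds on no larger class of this kind, even for constant families.

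**Theorem 5.2.** *Let $A$ be compact, let $Y$ be a Hausdorff topological vector space ordered by a closed convex pointed cone $C$, and let $f:A\to Y$ be continuous. Then $E(f(A),C)$ is an absolute retract in each of the following cases.*

(a) *$Y$ is a vector lattice, $\operatorname{int}C\ne\emptyset$, and $M$ is lower semicontinuous on the interior of $f(A)-C$.*

(b) *$A$ is convex, $\operatorname{int}C\ne\emptyset$, and $f$ is explicitly quasiconcave.*

(c) *$A$ is convex, $f(A)$ is metrisable, and $C=\{y:\ell(y)\geqslant0\text{ for all }\ell\in\Psi\}$, where $\Psi$ is a set of continuous linear functionals such that each $\ell\circ f$ is strictly quasiconcave.*

*The set $E(A,f,C)$ is connected in cases* (b) *and* (c). *It is also connected in case* (a) *if $A$ is convex and $f$ is quasiconcave.*

**Proof.** In cases (a) and (b), Lemma 2.5(ii) shows that $f(A)$ is metrisable and that the functions $g_b$ represent its order. In case (a) the family $(g_b\circ f)$ is shaded by Theorem 3.2. In case (b), (5) shows that each $g_b\circ f$ is strictly quasiconcave, so the family is shaded by Theorem 3.1. In case (c), $\Psi$ represents the order, and $(\ell\circ f)_{\ell\in\Psi}$ is shaded by Theorem 3.1.

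In all three cases, Lemma 2.5(i) identifies $E(f(A),C)$ with the frontier of a countable shaded family. So Theorem 5.1 applies.

Under the hypotheses of the last assertion the sets $M(y)$ are convex. In cases (b) and (c) this is because they are intersections of level sets of quasiconcave real functions. The map $f:E(A,f,C)\to E(f(A),C)$ is a closed continuous surjection, and its fibre over $y$ is the connected set $M(y)$. Its range is connected, and hence so is its domain. ∎

Case (a) includes every problem satisfying the hypotheses of [6, Theorem 4.2]. Case (c) includes every continuous $C$-concave map from a compact convex set into a metrisable locally convex space, with $\Psi$ the dual cone.

The following examples mark two limits of Theorem 5.2.

**Example 5.1.** The lattice hypothesis in (a) cannot be dropped. Let $A$ be the unit circle in $R^2$, let $C=\{(u,s)\in R^2\times R:s\geqslant|u|\}$, and let $f(x)=(x,0)$. Then $M(u,s)=\{x\in A:|x-u|\leqslant-s\}$, and the interior of the domain is given by $\operatorname{dist}(u,A)<-s$.

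Every local minimiser of $|x-u|$ on $A$ is a global one. So at an interior point $(u,s)$, each element of $M(u,s)$ is a limit of points $x\in A$ with $|x-u|<-s$. Hence $M$ is lower semicontinuous there. But the frontier is a circle.

**Example 5.2.** The efficient solution set need not be arcwise connected, even for two linear criteria. Let $S$ be the closure of $\{(s,-s^2,\sin(1/s)):0<s\leqslant1\}$, let $A$ be its convex hull, and let $f(x)=(x_1,x_2)$. The frontier is the arc $\{(s,-s^2):0\leqslant s\leqslant1\}$, whose points are extreme in $f(A)$. So the efficient solution set is the sine curve $S$.

For connectedness, convexity allows us to dispense with countability altogether.

**Theorem 5.3.** *Let $A$ be a nonempty compact convex subset of a topological vector space. Let $(f_i)_{i\in I}$ be any family of continuous strictly quasiconcave functions on $A$. Then the efficient solution set $E$ and the efficient frontier are connected.*

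**Proof.** It suffices to treat $E$. Say that $x$ is *below* $z$ if $f(x)\leqslant f(z)$. A *box* is a set $\{x\in A:f_i(x)>c_i,\ i\in J\}$ with $J$ finite. The closed sets $\{z:f_i(z)\geqslant f_i(x)-\varepsilon,\ i\in J\}$, with $J$ finite and $\varepsilon>0$, are directed downwards and have intersection $M(f(x))$. Compactness therefore gives the following fact.

$(*)$ If an open set $U\subset A$ contains $M(f(x))$, then some box containing $x$ has its closure in $U$.

Suppose that $E$ is the disjoint union of nonempty relatively open sets $E_1$ and $E_2$. Let $W_k$ be the union of all boxes $V$ with $V\cap E\subset E_k$. For $x\in E_k$, the set $M(f(x))$ is a convex subset of $E$, and so lies in $E_k$. Hence $E_k\subset W_k$ by $(*)$.

The open sets $W_1$ and $W_2$ are disjoint, since a common point would be below an efficient solution lying in both $E_1$ and $E_2$. As $A$ is connected, $B=A\setminus(W_1\cup W_2)$ is nonempty. By the definition of the sets $W_k$, every box that meets $B$ meets both $E_1$ and $E_2$.

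For $k=1,2$ and $n\geqslant1$, define the closed sets

$$Z_{k,n}=\Big\{z\in A:\big(1-\tfrac1n\big)z+\tfrac1nx\notin W_{3-k}\ \text{ for all }x\in A\Big\}.$$

Since $A$ is compact and $W_k$ is open, each point of $W_k$ lies in $Z_{k,n}$ for large $n$. Let $F_{k,n}$ be the set of points that are below some point of $Z_{k,n}$. These sets are closed, by compactness. They cover $A$, because every point is below a point of $E$.

We claim that some box $V$ satisfies

$$\emptyset\ne B\cap V\subset F_{k,n} \tag{8}$$

for some $k$ and $n$. Otherwise list the sets $F_{k,n}$ as $F_1,F_2,\dots$, and put $V_0=A$. Given a box $V_{m-1}$ meeting $B$, choose $x\in(B\cap V_{m-1})\setminus F_m$. The open set $V_{m-1}\setminus F_m$ contains $M(f(x))$. By $(*)$, it contains the closure of a box $V_m\ni x$. These nested closures have a common point, which lies in no $F_m$. This contradiction proves the claim.

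By symmetry, assume that $k=1$ in (8). Write $V=\{x:f_i(x)>c_i,\ i\in J\}$. Choose $p\in V\cap W_2$ and a box $V'$ with $p\in V'\subset W_2$. By adding inequalities that hold on all of $A$, we may assume that $J$ is nonempty and contains the indices that define $V'$. Put

$$\theta(x)=\min_{i\in J}\frac{f_i(x)-c_i}{f_i(p)-c_i}.$$

Then $V=\{\theta>0\}$ and $\{\theta\geqslant1\}\subset V'\subset W_2$. By (8), $Z_{1,n}$ is nonempty, and a maximiser $q$ of $\theta$ on $Z_{1,n}$ has $\theta(q)>0$. Also $\theta\leqslant\theta(q)$ on $F_{1,n}$.

We show that the segment $S=\{(1-s)q+sp:0<s\leqslant1\}$ lies in $W_2$. If $\theta(q)\geqslant1$, this follows from quasiconcavity. Suppose that $\theta(q)<1$. Each quotient in the definition of $\theta$ is quasiconcave and strictly quasiconcave. It equals $1$ at $p$ and is at least $\theta(q)$ at $q$, so it exceeds $\theta(q)$ on $S$. Thus $S\subset V\setminus F_{1,n}$, and $S$ misses $B$ by (8). Since $S$ is connected and contains $p$, it lies in $W_2$.

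Taking $s=1/n$ contradicts $q\in Z_{1,n}$. Therefore $E$ is connected. ∎
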